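# Episodic dual control: The exact square-root term of the optimal regret for linearly parametrized systems with Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller for a plant with unknown parameters must regulate and learn with the same inputs. The best compromise, Feldbaum's dual controller, requires dynamic programming over beliefs. Practical substitutes such as Bayesian model predictive control (MPC) have regret bounds, but these do not say how far they are from the optimum. We determine the optimum to order $\sqrt K$ in the number $K$ of episodes. The setting is a nonlinear system whose dynamics and objective are affine in a finite-dimensional parameter $\theta$, with bounded features, bounded known costs, Gaussian noise, and a prior dominated by a Gaussian. The optimal Bayesian regret equals $2\,\mathbb E[c(\theta)]\sqrt K+o(\sqrt K)$, where $c(\theta)$ is the value of a convex program. No smoothness, convexity, uniqueness or excitation condition is imposed on the control problem. Given solvers for known-parameter control and experiment design, a simple controller comes arbitrarily close to this constant. It runs one experiment designed for a posterior sample and then uses certainty equivalence with occasional posterior sampling. When the constant is positive, this solves the dual control problem to first order, whereas Bayesian MPC can lose an arbitrarily large factor. When it is zero, the result gives only $o(\sqrt K)$.

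**Keywords:** dual control, posterior sampling, predictive control, experiment design, regret

## 1. Introduction

Batch reactors, robots and automated vehicles repeat the same task many times under models that are only partly known. Every run is both a control task and an experiment. Feldbaum (1960) showed that the best use of these runs is given by a dynamic program whose state includes the belief about the plant. This program can be solved only for very small examples.

Dual MPC approximates it by short scenario trees or by rewards for information (Klenske and Hennig, 2016; Mesbah, 2018; Arcari et al., 2020), typically without a bound on the resulting loss. Wabersich and Zeilinger (2020) proposed Bayesian MPC as a simpler alternative. It draws a model from the posterior in each episode and applies the MPC controller of that model. Following Osband and Van Roy (2014), they obtain regret $\tilde O(\sqrt K)$. Related bounds were proved by Kakade et al. (2020), Fan and Ming (2021) and Flynn et al. (2026). All of these compare the learner with a controller that knows the plant. They leave open how much of the regret is unavoidable on a given system.

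Sharper results cover special cases. The rate $\sqrt K$ is optimal for linear bandits on the sphere (Rusmevichientong and Tsitsiklis, 2010) and for linear quadratic control (Simchowitz and Foster, 2020; Ziemann and Sandberg, 2022), without matching constants. Wang and Janson (2021) give exact asymptotics for one linear quadratic algorithm. Regret can be logarithmic when the optimal controller is exciting (Wang et al., 2025), and Graves and Lai (1997) characterize the optimal frequentist constant on the logarithmic scale. For bandits with independent arms, posterior sampling makes at most twice as many mistakes as the Bayes-optimal rule (Sellke and Valiant, 2026). Singhvi et al. (2026) compute the optimal regret in a high-dimensional bandit where exploration has no first-order value.

The closest ideas come from experiment design for control (Bombois et al., 2006; Wagenmaker et al., 2023). In particular, Colin et al. (2022) postulate that regret is an excitation cost plus an estimation cost, and deduce within that model that any deliberate exploration should come first. Whether a general adaptive controller can do better is a separate question, since its own estimation errors also excite the plant.

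The goal of this paper is to answer that question. For episodic, linearly parametrized systems with bounded features and known costs, Gaussian noise and a prior dominated by a Gaussian, we prove that the optimal dual controller has regret
$$
\mathrm{CR}^*(K)=2\,\mathbb E[c(\theta)]\sqrt K+o(\sqrt K).
$$
The quantity $c(\theta)$ combines the curvature of the optimal cost with the price of information on the plant $\theta$. To our knowledge, the constant was not known even for the linear bandit on the unit ball of $\mathbb R^D$. There we obtain $(D-1)\sqrt K$ for unit noise.

Two observations lead to the result. First, the regret of every strategy splits into the cost of its inputs, judged in hindsight near the final estimate, and $K$ times the cost of its final uncertainty. Excitation caused by estimation errors is therefore paid for in full. Second, posterior matching applies to any measurable design procedure. Wabersich and Zeilinger use this for a suboptimal MPC controller. We use it for an experiment design that may depend discontinuously on the model.

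We first describe the known-parameter problem and the learning problem. We then present the controller, prove matching lower and upper bounds, and evaluate the constant in examples.

## 2. Optimal control with known parameters

With $z_k=(k,x(k),u(k))$ and $\theta\in\mathbb R^D$, consider the dynamics and stage cost
$$
x(k+1)=f_0(z_k)+\Phi_f(z_k)\theta+w(k),\qquad \ell(z_k;\theta)=\ell_0(z_k)+\Phi_\ell(z_k)\theta,\qquad k=0,\dots,N-1. \tag{1}
$$
The initial state has a known law that does not depend on $\theta$. States are measured exactly, and stage costs are measured with additive noise $\nu(k)$.

**Assumption 1.** The known functions $f_0,\ell_0,\Phi_f,\Phi_\ell$ are Borel, and the last three are bounded. The noises $w(k)\sim\mathcal N(0,\sigma_w^2I)$ and $\nu(k)\sim\mathcal N(0,\sigma_\nu^2)$ are independent, with $\sigma_w,\sigma_\nu>0$.

Let $\Pi$ be any nonempty set of Borel policies for one episode. Policies may be randomized and history dependent. For example, $\Pi$ may contain all policies that satisfy the input constraints, or only a family of MPC controllers. Soft state constraints enter through a bounded penalty in $\ell_0$.

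Let $V(\theta,\pi)$ be the expected total cost of an episode, and set
$$
V^*(\theta)=\inf_{\pi\in\Pi}V(\theta,\pi),\qquad \Delta(\theta,\pi)=V(\theta,\pi)-V^*(\theta).
$$
Stack $\Phi_f/\sigma_w$ and $\Phi_\ell/\sigma_\nu$ into a matrix $\Phi$. The information collected in an episode and its mean are
$$
G=\sum_k\Phi(z_k)^\top\Phi(z_k),\qquad F(\theta,\pi)=\mathbb E_\theta^\pi[G].
$$
Fix $g>0$ with $\operatorname{tr}G\le g$. Constants $C$ may change from line to line and never depend on $K$.

**Lemma 1.** There are vectors $a(\theta,\pi)$ such that, for all $\pi,\theta,v$, with $q=v^\top F(\theta,\pi)v$,
$$
|V(\theta+v,\pi)-V(\theta,\pi)-a(\theta,\pi)^\top v|\le C(1+|\theta|+|v|)\,q, \tag{2}
$$
$$
|V(\theta+v,\pi)-V(\theta,\pi)|\le C(1+|\theta|+|v|)\sqrt q. \tag{3}
$$
Moreover, $F(\cdot,\pi)$ is Lipschitz uniformly in $\pi$, and
$$
F(\theta+v,\pi)\succeq e^{-\delta}F(\theta,\pi)-g\,e^{-\delta^2/(8g|v|^2)}I\qquad\text{if }0<g|v|^2\le\delta, \tag{4}
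$$
$$
(y^\top F(\theta,\pi)y)^2\le g\,e^{g|v|^2}\,y^\top F(\theta+v,\pi)y\qquad\text{if }|y|=1. \tag{5}
$$

*Proof.* Take expectations under $(\theta,\pi)$, and let $n_k$ be the standardized noise at step $k$. The likelihood ratio of $\theta+v$ to $\theta$ is
$$
\Lambda=\exp(M-v^\top Gv/2),\qquad M=\sum_kn_k^\top\Phi(z_k)v,
$$
where $\mathbb EM=0$ and $\mathbb EM^2=q$. The nonnegative variable $\Lambda-1-\log\Lambda$ has mean $q/2$. Hence $\mathbb E|\Lambda-1-M|\le q$.

Write the cost of a trajectory under $\theta+v$ as $s+s'$, where $s$ is its cost under $\theta$. Then $|s|\le C(1+|\theta|)$ and $|s'|\le C(v^\top Gv)^{1/2}\le C|v|$. We have
$$
V(\theta+v,\pi)-V(\theta,\pi)=\mathbb E[Ms+s']+\mathbb E[Ms']+\mathbb E[(\Lambda-1-M)(s+s')].
$$
The first term is linear in $v$ and has magnitude at most $C(1+|\theta|)\sqrt q$. The other two obey the bound in (2). This also proves (3) when $q\le1$. For $q>1$, use the bounds on $s$ and $s'$.

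The Lipschitz property follows from $\mathbb E|\Lambda-1|\le\min\{2,\sqrt q+q\}$. For (4), note that $\Lambda\ge e^{-\delta}$ unless $M<-\delta/2$, which has probability at most $e^{-\delta^2/(8g|v|^2)}$. Finally, (5) follows from the Cauchy–Schwarz inequality and $\mathbb E\Lambda^{-1}\le e^{g|v|^2}$. ∎

The lemma has three consequences.

*Measurability.* The continuous functions $(V(\cdot,\pi),F(\cdot,\pi))$ have a countable subfamily that is dense under locally uniform convergence. We select all approximate minimizers from this subfamily, so that the selections are measurable.

*Identifiability.* By (5), the kernel of $F(\theta,\pi)$ does not depend on $\theta$. A direction in the kernel for every policy affects neither data nor costs, and we delete all such directions from the model. There are then finitely many *pilot policies* $\pi^1,\dots,\pi^d$ with $\sum_iF(\theta,\pi^i)\succ0$ for all $\theta$.

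*Curvature.* Suppose that a finite list of policies has average regret $\bar\Delta$ and average information $\bar F$ at $\theta$. For $|v|\le1$, (2) gives
$$
V^*(\theta+v)+V^*(\theta-v)-2V^*(\theta)\le2\bar\Delta+C(1+|\theta|)\,v^\top\bar Fv. \tag{6}
$$
The function $V^*$ is continuous by (3). Letting $\bar\Delta\to0$ shows that it is locally a concave function plus a quadratic. Alexandrov's theorem states that a finite concave function has a second-order Taylor expansion at almost every point (Evans and Gariepy, 1992, Section 6.4). Thus, for almost every $\theta$, there is a symmetric matrix $H(\theta)=-\frac12\nabla^2V^*(\theta)$ with
$$
|V^*(\theta+v)-V^*(\theta)-\nabla V^*(\theta)^\top v+v^\top H(\theta)v|\le r(\theta,|v|)\,|v|^2, \tag{7}
$$
where $r(\theta,t)\downarrow0$ as $t\downarrow0$. We consider only such $\theta$. Combining (6) and (7) gives
$$
H(\theta)+C(1+|\theta|)\bar F+\big(\bar\Delta/t^2+r(\theta,t)\big)I\succeq0,\qquad0<t\le1. \tag{8}
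$$

## 3. Problem formulation

The parameter is drawn once from a prior $\mathcal Q$.

**Assumption 2.** The prior has a bounded density $\rho$ with respect to a nondegenerate Gaussian law $\gamma$.

This includes every nondegenerate Gaussian prior and every bounded density with compact support. It is preserved when directions are deleted as above. After an affine change of parameters, we take $\gamma=\mathcal N(0,I)$.

A *strategy* chooses $\pi_e\in\Pi$ for episodes $e=0,\dots,K-1$, measurably in the past data and its own randomization. It may depend on $K$ and $\mathcal Q$. Its regret and the optimal regret are
$$
\mathrm{CR}(K)=\mathbb E_{\mathcal Q}\sum_{e<K}\Delta(\theta,\pi_e),\qquad \mathrm{CR}^*(K)=\inf_{\text{strategies}}\mathrm{CR}(K). \tag{9}
$$
If $\Pi$ contains all admissible policies, the infimum covers every causal controller, including those that learn within episodes. It is then the value of Feldbaum's problem, less $K\,\mathbb E_{\mathcal Q}V^*$. Measuring regret against nominal MPC with the true parameter, as Wabersich and Zeilinger do, shifts (9) by the same amount for every strategy.

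From now on, $\mathbb P$ and $\mathbb E$ refer to $\theta\sim\gamma$, so $\mathbb E_{\mathcal Q}[\,\cdot\,]=\mathbb E[\rho(\theta)\,\cdot\,]$. The word *posterior* also refers to $\gamma$. Under any strategy it is the recursive least-squares distribution
$$
\mathcal N(\mu_e,\Sigma_e),\qquad \Sigma_e^{-1}=I+\sum_{s<e}G_s.
$$

## 4. Dual control by a sampled experiment

A matrix $W\succeq0$ assigns the reward $\operatorname{tr}(WG)$ to information. The rewards at which no policy improves on $V^*(\theta)$ form the convex set
$$
\mathcal W(\theta)=\{W\succeq0:\ \operatorname{tr}(WF(\theta,\pi))\le\Delta(\theta,\pi)\text{ for all }\pi\in\Pi\}.
$$
Testing membership is a known-parameter control problem with stage cost $\ell-\operatorname{tr}(\Phi W\Phi^\top)$. The pilot policies show that every member satisfies
$$
\operatorname{tr}W\le\omega(\theta):=\frac{\sum_i\Delta(\theta,\pi^i)}{\lambda_{\min}\big(\sum_iF(\theta,\pi^i)\big)}.
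$$

Take policies whose regret at $\theta$ tends to zero and whose information converges to a matrix $F^*$. By (8),
$$
H^+:=H(\theta)+C(1+|\theta|)F^*\succeq0.
$$
Every $W\in\mathcal W(\theta)$ has $\operatorname{tr}(WF^*)=0$, so $W^{1/2}H(\theta)W^{1/2}=W^{1/2}H^+W^{1/2}\succeq0$. We can therefore define
$$
c(\theta)=\max_{W\in\mathcal W(\theta)}\operatorname{tr}\big(W^{1/2}H(\theta)W^{1/2}\big)^{1/2}. \tag{10}
$$

This quantity is also the value of an experiment design problem. An *experiment* is a finite list $\xi=(t_i,\pi_i)$ of nonnegative weights and policies with $J=\sum_it_iF(\theta,\pi_i)\succ0$. Let $(\cdot)_+$ denote the positive part, and define
$$
L=\sum_it_i\Delta(\theta,\pi_i),\qquad A=J^{1/2}\big(J^{-1/2}H(\theta)J^{-1/2}\big)_+J^{1/2},\qquad \Psi(\theta,\xi)=L+\operatorname{tr}(AJ^{-1}). \tag{11}
$$
Note that $A\succeq0$ and $A\succeq H(\theta)$. The two terms of $\Psi$ represent the cost of the experiment and the cost of the uncertainty it leaves.

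**Lemma 2.** $\inf_\xi\Psi(\theta,\xi)=2c(\theta)$.

*Proof.* We use the variational formula for matrix fidelity (Alberti, 1983). For $W,A\succeq0$,
$$
\inf_{J\succ0}\big[\operatorname{tr}(WJ)+\operatorname{tr}(AJ^{-1})\big]=2\operatorname{tr}(W^{1/2}AW^{1/2})^{1/2}. \tag{12}
$$
Indeed, the trace on the right is the nuclear norm of $A^{1/2}J^{-1/2}\cdot J^{1/2}W^{1/2}$, which gives "$\ge$". For definite matrices, equality holds at $J=W^{-1/2}(W^{1/2}AW^{1/2})^{1/2}W^{-1/2}$. The general case follows by adding vanishing multiples of $I$.

For $W\in\mathcal W(\theta)$ we have $L\ge\operatorname{tr}(WJ)$. Together with (12) and $A\succeq H(\theta)$, this gives $\Psi\ge2c(\theta)$.

Conversely, let $m=\inf_\xi\Psi$ and consider
$$
\mathcal C=\Big\{(J,s):J\preceq\sum_it_iF(\theta,\pi_i),\ s\ge\sum_it_i\Delta(\theta,\pi_i)\text{ for some finite list with }t_i\ge0\Big\},
$$
$$
\mathcal O=\{(J,s):J\succ0,\ s+\operatorname{tr}(H^+J^{-1})<m\}.
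$$
The first set is a convex cone, and the second is nonempty, open and convex. They are disjoint, because $H^+\succeq0$ and $H^+\succeq H(\theta)$ imply $\Psi\le L+\operatorname{tr}(H^+J^{-1})$.

Hence a nonzero functional $\beta s-\operatorname{tr}(WJ)$ is nonnegative on $\mathcal C$ and nonpositive on $\mathcal O$. The form of $\mathcal C$ forces $W\succeq0$ and $\beta\ge0$. If $\beta=0$, the pilot policies force $W=0$. We may thus take $\beta=1$, so that $W\in\mathcal W(\theta)$. Nonpositivity on $\mathcal O$ gives $m\le\operatorname{tr}(WJ)+\operatorname{tr}(H^+J^{-1})$ for all $J\succ0$. By (12), $m\le2c(\theta)$. ∎

Formula (12) also shows that (10) maximizes a concave function. In Lemma 2 it suffices to use rational weights and the countable subfamily of policies. Thus $c$ is measurable. For each $\varepsilon\in(0,1)$ we fix a measurable choice $\xi(\theta)$, with countable range, such that
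$$
\Psi(\theta,\xi(\theta))\le2c(\theta)+\varepsilon.
$$
We write $L(\theta),J(\theta),A(\theta)$ for its quantities in (11). We also fix a measurable choice $\pi(\theta)$ with $\Delta(\theta,\pi(\theta))\le1/K$.

> **Sampled-experiment algorithm**
>
> **Data:** model (1), policy class $\Pi$, horizon $K$, accuracy $\varepsilon\in(0,1)$.
>
> 1. *Pilot.* Run each pilot policy $\lceil K^{1/3}\rceil$ times.
> 2. *Experiment.* Draw $\tilde\theta$ from the posterior and compute $\xi(\tilde\theta)=(t_i,\pi_i)$. If $\sum_it_i\le\log K$, run each $\pi_i$ for $\lfloor t_i\sqrt K\rfloor$ episodes.
> 3. *Control.* In each remaining episode, draw $\theta_e$ from the posterior. Apply $\pi(\theta_e)$ with probability $\varepsilon$, and $\pi(\mu_e)$ otherwise.

Every optimization concerns a model with a fixed parameter, and the algorithm does not use $\rho$. Posterior sampling in the last phase protects against the few plants for which (7) is inaccurate, such as those near a switch of the optimal controller.

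## 5. Exact asymptotic learning performance

We first collect two tools. We then bound the regret of every strategy from below by comparing the true plant with a point near the final posterior mean. Finally, we show that the algorithm attains the bound. Assumptions 1 and 2 hold throughout. All limits are taken as $K\to\infty$, and constants may depend on fixed accuracy parameters.

### 5.1 Concentration and continuity

**Lemma 3.** Let $G_e\succeq0$ be $\mathcal G_{e+1}$-measurable for a filtration $(\mathcal G_e)$, with $\operatorname{tr}G_e\le g$. Put $\bar G_e=\mathbb E[G_e\mid\mathcal G_e]$ and fix $\delta\in(0,1)$. With probability $1-O(K^{-4})$, for all $n\le K$,
$$
(1-\delta)\sum_{e<n}\bar G_e-(\log K)^2I\preceq\sum_{e<n}G_e\preceq(1+\delta)\sum_{e<n}\bar G_e+(\log K)^2I.
$$

*Proof.* For a unit vector $y$, let $x_e=y^\top G_ey/g\in[0,1]$, with conditional mean $\bar x_e$. Since $e^{\pm\delta x}\le1\pm\delta x+\delta^2x$ on $[0,1]$, both
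$$
\exp\Big(\delta\sum_{e<n}[x_e-(1+\delta)\bar x_e]\Big)\quad\text{and}\quad\exp\Big(\delta\sum_{e<n}[(1-\delta)\bar x_e-x_e]\Big)
$$
are supermartingales. Each sum therefore ever exceeds $(\log K)^2/(2g)$ with probability at most $e^{-\delta(\log K)^2/(2g)}$. Take a union bound over a $1/K$-net of the sphere with at most $(3K)^D$ points. Passing to all unit vectors changes the quadratic forms by $O(1)$. ∎

**Lemma 4.** Suppose that $\vartheta_K$ and $\vartheta_K'$ have laws bounded by $C\gamma$ and that $\vartheta_K-\vartheta_K'\to0$ in probability. Then $h(\vartheta_K)-h(\vartheta_K')\to0$ in probability for every measurable, almost everywhere finite $h$.

*Proof.* By Lusin's theorem, $h$ is uniformly continuous on a compact set whose complement has arbitrarily small $\gamma$-measure. ∎

### 5.2 Regret of an arbitrary strategy

**Proposition 5.** Every sequence of strategies satisfies $\liminf\mathrm{CR}(K)/\sqrt K\ge2\,\mathbb E_{\mathcal Q}c(\theta)$.

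*Proof.* Fix $\delta\in(0,1)$. For the policies that were actually used, define
$$
R(\vartheta)=\sum_{e<K}\Delta(\vartheta,\pi_e),\qquad T(\vartheta)=\sum_{e<K}F(\vartheta,\pi_e).
$$

*Step 1: a point near the final estimate.* After the last episode, reveal $\theta$ plus independent Gaussian noise with covariance $I/(\delta\sqrt K)$. The posterior becomes $\mathcal N(\mu,\Sigma)$ with
$$
\Sigma^{-1}=(1+\delta\sqrt K)I+\sum_{e<K}G_e.
$$
On an extended probability space, write $\theta=\theta^\circ+v$. Here, given all data and the strategy's randomization, $\theta^\circ\sim\mathcal N(\mu,\delta\Sigma)$ and $v\sim\mathcal N(0,(1-\delta)\Sigma)$ are independent. Let $\mathcal G$ be generated by this information and $\theta^\circ$.

Comparing conditional densities shows that the law of $\theta^\circ$ is at most $\delta^{-D/2}\gamma$. In particular, (7) holds at $\theta^\circ$ almost surely. Both $\theta^\circ+v$ and $\theta^\circ-v$ have law $\gamma$, and $\sqrt K|v|^2=O_P(1)$.

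Apply Lemma 3 with a filtration that includes $\theta$ and the current policy. It compares $\sum_eG_e$ with $T(\theta)$. Since $|v|\le K^{-1/5}$ with probability tending to one, (4) compares $T(\theta)$ with $T(\theta^\circ)$ in both directions. Use accuracy $\delta/4$ in both comparisons. With probability tending to one, we obtain
$$
\tfrac12T(\theta^\circ)\preceq\Sigma^{-1}\preceq(1+\delta)T(\theta^\circ)+2\delta\sqrt K\,I. \tag{13}
$$
Consequently, $v^\top T(\theta^\circ)v=O_P(1)$.

*Step 2: splitting the regret.* Define the nonnegative variables
$$
S=\frac{R(\theta^\circ+v)+R(\theta^\circ-v)}{2\sqrt K},\qquad Y=\frac{R(\theta^\circ)}{\sqrt K}.
$$
Expand at $\theta^\circ$ using (2) and (7). The linear terms cancel, leaving
$$
S=Y+\sqrt K\,v^\top H(\theta^\circ)v+o_P(1). \tag{14}
$$
Indeed, the error is at most
$$
C(1+|\theta^\circ|+|v|)\,v^\top T(\theta^\circ)v/\sqrt K+r(\theta^\circ,|v|)\sqrt K|v|^2.
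$$

The matrix $H(\theta^\circ)$ may be indefinite. However, (8) applied to the $K$ policies with $t=K^{-1/8}$ shows that
$$
\tilde H=H(\theta^\circ)+C(1+|\theta^\circ|)\frac{T(\theta^\circ)}K+\big(YK^{-1/4}+r(\theta^\circ,K^{-1/8})\big)I\succeq0.
$$
Moreover, $\tilde H\succeq H(\theta^\circ)$ and $\sqrt K\,v^\top(\tilde H-H(\theta^\circ))v=(1+Y)\,o_P(1)$. Set $Z=Y+\sqrt K\,v^\top\tilde Hv$. By (14) and Lemma 4, the event
$$
\mathcal B=\{S\ge(1-\delta)Z-\delta\ \text{ and }\ \rho(\theta^\circ\pm v)\ge\rho(\theta^\circ)-\delta\}
$$
has probability tending to one.

*Step 3: pricing the information.* The conditional mean of $Z$ is
$$
m=\mathbb E[Z\mid\mathcal G]=Y+(1-\delta)\sqrt K\operatorname{tr}(\tilde H\Sigma).
$$
For every $W\in\mathcal W(\theta^\circ)$, we have $R(\theta^\circ)\ge\operatorname{tr}(WT(\theta^\circ))$. On the event (13), it follows that
$$
m\ge(1-\delta)\Big[\frac{\operatorname{tr}(W\Sigma^{-1})}{\sqrt K}+\sqrt K\operatorname{tr}(\tilde H\Sigma)\Big]-2\delta\,\omega(\theta^\circ).
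$$
Apply (12) and maximize over $W$ to get
$$
m\ge2(1-\delta)c(\theta^\circ)-2\delta\,\omega(\theta^\circ). \tag{15}
$$

*Step 4: taking expectations.* Given $\mathcal G$, the variable $Z$ is a nonnegative constant plus a nonnegative quadratic form in a centered Gaussian vector. Thus $\mathbb E[Z^2\mid\mathcal G]\le3m^2$, and
$$
\mathbb E[Z\mathbf 1_{\mathcal B}\mid\mathcal G]\ge m\Big(1-\sqrt{3\,\mathbb P(\mathcal B^c\mid\mathcal G)}\Big).
$$
The right side is at least $(1-\delta)m$ with probability tending to one. Since $R\ge0$ and $v$ is conditionally symmetric,
$$
\mathbb E[\rho(\theta)R(\theta)\mid\mathcal G]/\sqrt K\ge(\rho(\theta^\circ)-\delta)_+\,\mathbb E[S\mathbf 1_{\mathcal B}\mid\mathcal G].
$$
By (15), this nonnegative variable is at least $h_\delta(\theta^\circ)$ with probability tending to one, where
$$
h_\delta=(\rho-\delta)_+\Big[2(1-\delta)^2\big((1-\delta)c-\delta\omega\big)-\delta\Big]_+.
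$$
Lemma 4 replaces $h_\delta(\theta^\circ)$ by $h_\delta(\theta)$ up to $o_P(1)$. Truncating $h_\delta$ and then removing the truncation gives $\liminf\mathrm{CR}(K)/\sqrt K\ge\mathbb Eh_\delta(\theta)$. Finally, $h_\delta\to2\rho c$ pointwise as $\delta\to0$, and Fatou's lemma completes the proof. ∎

### 5.3 Regret of the sampled-experiment algorithm

**Proposition 6.** We have $\mathbb Ec(\theta)<\infty$, and the algorithm satisfies
$$
\limsup\mathrm{CR}(K)/\sqrt K\le(1+\varepsilon)\big(2\,\mathbb E_{\mathcal Q}c(\theta)+\varepsilon\big).
$$

*Proof.* Regret is nonnegative, so we may extend the control phase to $K$ episodes. Number them $j=0,\dots,K-1$. Let $\mathcal F_j$ be the history before episode $j$, including $\tilde\theta$ but not the new draw $\theta_j$. Write $\mathcal N(\mu_j,\Sigma_j)$ for the posterior, $\vartheta_j\in\{\mu_j,\theta_j\}$ for the model whose policy is applied, and $\Delta_j=\Delta(\theta,\pi(\vartheta_j))$.

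*Step 1: the pilot.* Its regret is $O(K^{1/3})$. Let $\mathcal E$ be the event that the posterior covariance after the pilot is at most $K^{-1/7}I$. By (5),
$$
\sum_iF(\theta,\pi^i)\succeq C^{-1}e^{-g|\theta|^2}I.
$$
When $g|\theta|^2\le\frac16\log K$, the mean pilot information is thus at least $C^{-1}K^{1/6}I$. Lemma 3 and the Gaussian tail of $\theta$ give, for some $\alpha>0$,
$$
\mathbb P(\mathcal E^c)=O(K^{-\alpha}),\qquad\mathbb E|\theta-\tilde\theta|^2=O(K^{-\alpha}). \tag{16}
$$
As a posterior sample, $\tilde\theta$ has law $\gamma$. Lemma 4 therefore applies to $\theta$ and $\tilde\theta$.

*Step 2: uncertainty along the applied policies.* This step uses the standard log-determinant and posterior matching arguments (Abbasi-Yadkori et al., 2011; Russo and Van Roy, 2014). Define
$$
\zeta_j=1+|\theta|+|\Sigma_j^{-1/2}(\theta-\mu_j)|+|\Sigma_j^{-1/2}(\theta_j-\mu_j)|,
$$
$$
b_j=\operatorname{tr}\big(\Sigma_j[F(\theta,\pi(\mu_j))+F(\theta,\pi(\theta_j))]\big),\qquad\beta_j=\zeta_j^4b_j+1/K.
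$$
We have $\min\{\varepsilon,1-\varepsilon\}\,\mathbb Eb_j\le\mathbb E\operatorname{tr}(\Sigma_jG_j)$. Since $\operatorname{tr}(\Sigma_jG_j)\le g$,
$$
\operatorname{tr}(\Sigma_jG_j)\le(1+g)(\log\det\Sigma_j-\log\det\Sigma_{j+1}).
$$
Hence $\sum_j\mathbb Eb_j=O(\log K)$. The variables $\zeta_j$ have uniform Gaussian tails, and $b_j\le2g$. Splitting at $\zeta_j=\log K$ gives
$$
\sum_j\mathbb E\beta_j=O(\log^5K). \tag{17}
$$

By (3), the cost of either $\pi(\mu_j)$ or $\pi(\theta_j)$ varies by at most $C\sqrt{\beta_j}$ among the three models $\theta,\mu_j,\theta_j$. Therefore
$$
V(\theta,\pi(\vartheta_j))\le V^*(\vartheta_j)+C\sqrt{\beta_j}\le V(\vartheta_j,\pi(\theta_j))+C\sqrt{\beta_j}\le V^*(\theta_j)+C\sqrt{\beta_j}.
$$
Given $\mathcal F_j$, the variables $\theta$ and $\theta_j$ have the same law. With (16), (17) and the Cauchy–Schwarz inequality, this yields
$$
\sum_j\mathbb E[\Delta_j\mathbf 1_{\mathcal E^c}]\le C\sum_j\mathbb E[\sqrt{\beta_j}\,\mathbf 1_{\mathcal E^c}]=o(\sqrt K). \tag{18}
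$$

*Step 3: a bound without logarithms.* Put $X(\vartheta)=F(\vartheta,\pi(\vartheta))$ and
$$
\bar X_j=\mathbb E[X(\theta)\mid\mathcal F_j]=\mathbb E[X(\theta_j)\mid\mathcal F_j].
$$
On $\mathcal E$, we have $|\theta-\theta_j|\le K^{-1/20}$ except with conditional probability $O(K^{-2})$. Thus (4), with $\delta=1$, gives
$$
\mathbb E[G_j\mid\mathcal F_j]\succeq(\varepsilon/3)\bar X_j-O(K^{-2})I\qquad\text{on }\mathcal E.
$$
Apply Lemma 3 with $\delta=1/2$. The pilot information absorbs its logarithmic error. On $\mathcal E$, outside an event of probability $O(K^{-4})$, we get for all $j\ge1$
$$
\Sigma_j\preceq\frac6\varepsilon\Big(\sum_{i<j}(\bar X_i+I/K)\Big)^{-1}\preceq\frac6{\varepsilon j^2}\sum_{i<j}(\bar X_i+I/K)^{-1}.
$$
The second inequality is the operator convexity of the inverse. Conditioning on $\mathcal F_i$ shows that $\mathbb E\operatorname{tr}[X(\theta)(\bar X_i+I/K)^{-1}]\le D$. Since also $\operatorname{tr}(\Sigma_jX(\theta))\le g$,
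$$
\mathbb E[\operatorname{tr}(\Sigma_jX(\theta))\mathbf 1_{\mathcal E}]\le C/(j+1),\qquad 0\le j<K. \tag{19}
$$
The same holds with $\theta_j$ or $2\mu_j-\theta$ in place of $\theta$, since all three have the same conditional law.

*Step 4: two bounds on the regret of an episode.* Put $v_j=\theta-\vartheta_j$ and let $t\in(0,1]$. The policy $\pi=\pi(\vartheta_j)$ has regret at most $1/K$ at $\theta-v_j$ and nonnegative regret everywhere. Thus
$$
t\Delta_j\le t\Delta(\theta,\pi)+\Delta(\theta-(1+t)v_j,\pi)-(1+t)\Delta(\theta-v_j,\pi)+2/K.
$$
In this combination the affine part of $V(\cdot,\pi)$ cancels. By (2),
$$
t\Delta_j\le(1+t)V^*(\theta-v_j)-tV^*(\theta)-V^*(\theta-(1+t)v_j)+C\beta_j. \tag{20}
$$
Inserting (7) gives the local bound $\Delta_j\le Y_j+C\beta_j/t$, where
$$
Y_j=(1+t)\big(v_j^\top H(\theta)v_j\big)_++6\,r(\theta,2|v_j|)|v_j|^2/t. \tag{21}
$$

For a global bound, note that (3) implies, for any $\vartheta,\vartheta'$,
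$$
V^*(\vartheta')-V^*(\vartheta)\le V(\vartheta',\pi(\vartheta))-V^*(\vartheta)\le C(1+|\vartheta|+|\vartheta'|)\,|X(\vartheta)^{1/2}(\vartheta'-\vartheta)|+1/K.
$$
If $\vartheta_j=\mu_j$, apply this to the two differences $V^*(\mu_j)-V^*(\theta)$ and $V^*(\mu_j)-V^*(2\mu_j-\theta)$ in (20) with $t=1$. If $\vartheta_j=\theta_j$, apply it to both brackets in
$$
\Delta_j=[V(\theta,\pi(\theta_j))-V^*(\theta_j)]+[V^*(\theta_j)-V^*(\theta)].
$$
In either case $\Delta_j\le U_j+C\beta_j$, where
$$
U_j=C\zeta_j^2\sum_{\vartheta\in\{\theta,\,\theta_j,\,2\mu_j-\theta\}}\sqrt{\operatorname{tr}(\Sigma_jX(\vartheta))}.
$$
Hölder's inequality and (19) give
$$
\|U_j\mathbf 1_{\mathcal E}\|_{L^{3/2}}\le C/\sqrt{j+1}. \tag{22}
$$

So far we have not used the experiment. By (17), (18) and (22), the strategy that skips it has regret $O(\sqrt K)$ under $\gamma$. Proposition 5 with $\mathcal Q=\gamma$ therefore gives $\mathbb Ec(\theta)<\infty$.

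*Step 5: the experiment.* By (3), uniformly in $\pi$,
$$
|\Delta(\theta,\pi)-\Delta(\tilde\theta,\pi)|\le C(1+|\theta|+|\tilde\theta|)\,|\theta-\tilde\theta|.
$$
The executed weights sum to at most $\log K$. By (16), the regret of the experiment divided by $\sqrt K$ is therefore at most
$$
\mathbb E[\rho(\theta)L(\tilde\theta)]+o(1)=\mathbb E_{\mathcal Q}L(\theta)+o(1). \tag{23}
$$
The equality uses Lemma 4, the boundedness of $\rho$, and the integrability of $L\le2c+\varepsilon$.

The law of $\xi(\tilde\theta)$ does not depend on $K$, so the experiment is executed with probability tending to one. By Lemma 3 and the Lipschitz property of $F$, it collects information $\sqrt K(J(\tilde\theta)+o_P(1))$. The positive definite matrix $J(\tilde\theta)$ also has a fixed law. Hence, for fixed $t$, the event
$$
\mathcal A=\{\Sigma_0\preceq(1+t)J(\tilde\theta)^{-1}/\sqrt K\}\in\mathcal F_0
$$
has probability tending to one.

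*Step 6: the control phase.* We have $\mathbb E[v_jv_j^\top\mid\mathcal F_j]=(1+\varepsilon)\Sigma_j\preceq(1+\varepsilon)\Sigma_0$. Thus $\sqrt K|v_j|^2=O_P(1)$ uniformly in $j$. Lemma 4 gives $H(\theta)-H(\tilde\theta)=o_P(1)$. Since $A(\tilde\theta)$ dominates both $0$ and $H(\tilde\theta)$, (21) implies
$$
\sqrt K\,Y_j\le(1+t)\sqrt K\,v_j^\top A(\tilde\theta)v_j+o_P(1),
$$
again uniformly in $j$. Fix $B>0$. Replace $\rho(\theta)$ by $\rho(\tilde\theta)$ using Lemma 4, restrict to $\mathcal A$, and condition on $\mathcal F_j$. Uniformly in $j$, we obtain
$$
\mathbb E[\rho(\theta)\min\{\sqrt K\,Y_j,B\}]\le(1+t)^2(1+\varepsilon)\,\mathbb E_{\mathcal Q}\operatorname{tr}(A(\theta)J(\theta)^{-1})+o(1). \tag{24}
$$
The truncation is removed by the inequality
$$
\sqrt K\min\{Y_j,U_j\}\le\min\{\sqrt K\,Y_j,B\}+B^{-1/2}(\sqrt K\,U_j)^{3/2}.
$$
By (22), the expectation of the last term on $\mathcal E$, averaged over $j$, is at most
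$$
CB^{-1/2}\frac1K\sum_{j<K}\Big(\frac K{j+1}\Big)^{3/4}\le4CB^{-1/2}.
$$
Now sum $\Delta_j\le\min\{Y_j,U_j\}+C\beta_j/t$ on $\mathcal E$, and use (17), (18), (24) and the boundedness of $\rho$. Let $K\to\infty$, then $B\to\infty$, and then $t\to0$. Adding (23) gives
$$
\limsup\frac{\mathrm{CR}(K)}{\sqrt K}\le\mathbb E_{\mathcal Q}\big[L+(1+\varepsilon)\operatorname{tr}(AJ^{-1})\big]\le(1+\varepsilon)\big(2\,\mathbb E_{\mathcal Q}c+\varepsilon\big).\qquad∎
$$

### 5.4 The optimal regret

Since $\varepsilon$ is arbitrary, Propositions 5 and 6 give the main result.

**Theorem 7.** Under Assumptions 1 and 2, for every policy class $\Pi$,
$$
\lim_{K\to\infty}\frac{\mathrm{CR}^*(K)}{\sqrt K}=2\,\mathbb E_{\mathcal Q}\Big[\max_{W\in\mathcal W(\theta)}\operatorname{tr}\big(W^{1/2}H(\theta)W^{1/2}\big)^{1/2}\Big]<\infty.
$$
If this limit is positive, then for every $\eta>0$ and all sufficiently small $\varepsilon$, the sampled-experiment algorithm satisfies
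$$
\limsup_{K\to\infty}\frac{\mathrm{CR}(K)}{\mathrm{CR}^*(K)}\le1+\eta.
$$

The theorem also identifies the problems on which regret of order $\sqrt K$ is unavoidable. We have $c(\theta)>0$ exactly when there is a direction $v$ with
$$
v^\top H(\theta)v>0\qquad\text{and}\qquad v^\top F(\theta,\pi)v\le\Delta(\theta,\pi)\quad\text{for all }\pi\in\Pi.
$$
For sufficiency, take $W=vv^\top$. For necessity, take $v=W^{1/2}y$, where $W$ is optimal and $y$ is a leading unit eigenvector of $W^{1/2}H(\theta)W^{1/2}$. Such a direction matters for control, and information about it always costs a proportional amount of regret. The limit is positive exactly when these directions exist with positive prior probability.

The statement is asymptotic for a fixed system and gives no rate for the $o(\sqrt K)$ term. The algorithm needs $K$, the curvature $H(\tilde\theta)$, and accurate solutions of stochastic control problems with known parameters. These problems can be harder than nominal MPC, and we make no claim about their running time.

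## 6. Examples

**A linear objective with a test input.** Let $N=1$, $D\ge2$, $x(0)=0$ and $\sigma_w=\sigma_\nu=1$. The inputs are $u$ in the unit ball and $s\in[0,1]$. For a price $\tau>0$, let
$$
\ell=\theta^\top u+\tau s^2,\qquad x(1)=s\theta+w.
$$
Then $V^*=-|\theta|$ and $H=P/(2|\theta|)$, where $P$ projects onto $\theta^\perp$. The set $\mathcal W(\theta)$ is defined by
$$
u^\top Wu+s^2\operatorname{tr}W\le|\theta|+\theta^\top u+\tau s^2.
$$
Taking $u$ at and near $-\theta/|\theta|$ gives $W\preceq|\theta|P/2$ and $\operatorname{tr}W\le\tau$. These conditions are also sufficient. By concavity, an optimal $W$ has equal eigenvalues on $\theta^\perp$, so
$$
2c(\theta)=\min\Big\{D-1,\ \sqrt{2\tau(D-1)/|\theta|}\Big\}.
$$

Restricting to $s=0$ removes the trace constraint and gives the linear bandit on the unit ball. Its optimal Bayesian regret is therefore $(D-1+o(1))\sqrt K$ for every prior satisfying Assumption 2.

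Nominal MPC is optimal here when $\theta$ is known, and it chooses $s=0$ for every model. Bayesian MPC is thus a strategy for the restricted problem and has regret at least $(D-1-o(1))\sqrt K$. Its asymptotic ratio to the optimal regret tends to infinity as $\tau\to0$. This is a quantitative version of the revealing-action examples of Russo and Van Roy (2018).

**A gain-scheduled system.** Partition the state space into finitely many regions. In region $i$ at time $k$, let
$$
x(k+1)=b_{ki}+B_{ki}u+w,
$$
with unknown vectors $b_{ki},B_{ki}$ and a scalar input in a compact interval. The known stage cost is a bounded function of $(k,x)$ plus a smooth function $\ell_u(u)$. All policies are allowed, and pairs $(k,i)$ that cannot occur are omitted.

Fix $\theta$. Let $\bar V_{k+1}(y)$ be the expected optimal cost-to-go from $y+w$, and put
$$
q_{ki}(u)=\ell_u(u)+\bar V_{k+1}(b_{ki}+B_{ki}u).
$$
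Suppose that each $q_{ki}$ has a unique interior minimizer $u_{ki}$, with second derivative $q_{ki}''>0$. Let $p_{ki}$ be the probability of region $i$ at time $k$ under the optimal policy, and define
$$
\lambda_{ki}=\nabla\bar V_{k+1}(b_{ki}+B_{ki}u_{ki}),\qquad\kappa_{ki}=\inf_{u\ne u_{ki}}\frac{q_{ki}(u)-q_{ki}(u_{ki})}{(u-u_{ki})^2}.
$$

Every $W\in\mathcal W(\theta)$ is supported on the directions that the optimal policy does not excite. These change $(b_{ki},B_{ki})$ by $(-u_{ki}d_{ki},d_{ki})$. In the coordinates $d_{ki}$, expanding the Bellman recursion shows that the quadratic form of $H$ is
$$
\sum_{k,i}p_{ki}(\lambda_{ki}^\top d_{ki})^2/(2q_{ki}'').
$$
The regret of a policy is the expected sum of its excesses $q_{ki}(u)-q_{ki}(u_{ki})$. The constraint on $W$ thus reduces to $\operatorname{tr}W_{ki}\le\sigma_w^2\kappa_{ki}$ for its diagonal blocks. By the triangle inequality for the nuclear norm, a block-diagonal $W$ with blocks proportional to $\lambda_{ki}\lambda_{ki}^\top$ is optimal. Hence
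$$
2c(\theta)=\sigma_w\sum_{k,i}|\lambda_{ki}|\sqrt{\frac{2p_{ki}\kappa_{ki}}{q_{ki}''}}.
$$
We always have $\kappa_{ki}\le q_{ki}''/2$. Equality means that a small dither is the cheapest probe. Strict inequality means that occasional large input moves buy the same information for less.

## 7. Conclusion

We determined the $\sqrt K$ term of the optimal regret in episodic dual control for linearly parametrized systems with bounded features and known costs, Gaussian noise, and a prior dominated by a Gaussian. At this order, dynamic programming over beliefs has no advantage over one experiment designed for a posterior sample, followed by certainty equivalence with occasional sampling. The price of this simplification can be made arbitrarily small, while Bayesian MPC alone can be far from optimal. The exact rate when the constant vanishes, unbounded features as in linear quadratic control, and operation without resets are not covered.
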